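# On Combining Runs of Average-Reward Q-Learning in Weakly Communicating MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the action values learned by independent runs of Differential Q-learning or RVI Q-learning can be combined without losing optimality. Every run finds an optimal policy, but different runs can converge to different points of a non-convex solution set. We give a necessary and sufficient geometric condition for a state-by-state rule to turn solutions into optimal policies, and we classify three families of rules. Among continuous monotone functions, only increasing transforms of shifted maxima qualify, so the mean, the median and the minimum fail. Among convex functions that commute with constant shifts, exactly the suprema of extrapolations qualify, so $2q_1-q_2$ is safe although $(q_1+q_2)/2$ is not. Among voting rules, only dictatorships qualify. The failures occur with positive probability for identically configured runs. In a three-state MDP, the probability that averaging fails tends to one as the number of runs grows.

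## 1 Introduction

A common way to make a learning algorithm more reliable is to run it several times and combine the results. In reinforcement learning, one may average the action values, let the runs vote, or use a pessimistic statistic of the values (Wiering & van Hasselt 2008; Ghasemipour, Gu, & Nachum 2022). With discounting, all tabular runs have the same limit, so these choices do no harm asymptotically.

The average-reward setting is different. In a weakly communicating Markov decision process (MDP), solutions of the optimality equation can differ by more than a constant (Schweitzer & Federgruen 1978). Wan and Sutton (2022) studied RVI Q-learning (Abounadi, Bertsekas, & Borkar 2001) and Differential Q-learning (Wan, Naik, & Sutton 2021) in these MDPs. They showed that the set the algorithms approach can be non-convex, and in their experiments different runs ended at different points of it. Later work completed the convergence analysis (Wan, Yu, & Sutton 2024), gave conditions for convergence to a single point (Yu, Wan, & Sutton 2025), and obtained rates for synchronous updates (Kar et al. 2026). These results concern one run at a time. We ask which ways of combining several runs still give an optimal policy.

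**Example.** The MDP $\mathcal M_\lambda$, for $0\le\lambda<1$, has states 1, 2, 3 and actions `left`, `stay`, `right`. Staying has expected reward $0$ in states 1 and 3 and $-\lambda$ in state 2. From state 2, `left` leads to state 1 and `right` to state 3. From states 1 and 3, both lead to state 2. Every move has expected reward $-1$. The optimal reward rate is $0$. Two solutions have state values $(2,1,0)$ and $(0,1,2)$, and their action values in state 2 are as follows.

| | `left` | `stay` | `right` |
|---|---|---|---|
| $q_1$ | $1$ | $1-\lambda$ | $-1$ |
| $q_2$ | $-1$ | $1-\lambda$ | $1$ |
| mean | $0$ | $1-\lambda$ | $0$ |

An agent that follows the mean stays in state 2 forever and loses $\lambda$ per step.

The closest earlier work that we know of concerns learners with different objectives or policies. Laroche et al. (2017) found the same kind of stalling, in a similar three-state example, when discounted action values for different reward functions are added. Barreto et al. (2017) showed that acting greedily on the maximum of several policies' action values is at least as good as each of those policies. Our positive results extend that idea. Chourasia and Singla (2019) interpreted ensembles as voting rules. In our setting, all learners have the same objective and each solves it exactly.

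In this paper, we characterize the state-by-state rules that preserve optimality in this setting. To our knowledge, no such characterization has been given before. The proof has two main steps. First, we show that a rule fails exactly when finitely many of its decisions form a configuration that we call a trap. Second, we realize every trap in an MDP in which actual runs approach the required solutions with positive probability.

## 2 Preliminaries

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A=\{1,\dots,m\}$, a finite set of rewards, expected rewards $r(s,a)$, and transition probabilities $p(s'\mid s,a)$. It is *communicating* if every state can be reached from every other under some policy. It is *weakly communicating* if it consists of a closed communicating set and states that are transient under every policy.

Let $r(\pi,s)$ be the reward rate of a policy $\pi$ started in $s$. In a weakly communicating MDP, the best rate $r_*$ does not depend on $s$. A policy is *optimal* if it attains $r_*$ from every state. We write $\mathbf 1$ for an all-one vector and $e_i$ for a unit vector. For a table $q\in\mathbb R^{\mathcal S\times\mathcal A}$, let

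$$(Tq)(s,a)\doteq r(s,a)-r_*+\sum_{s'}p(s'\mid s,a)\max_{a'}q(s',a').$$

The map $T$ is monotone, has convex components, and satisfies $T(q+c\mathbf 1)=Tq+c\mathbf 1$. The solution set $\mathcal Q\doteq\{q:Tq=q\}$ is non-empty, and the equation has no solution if $r_*$ is replaced by another number (Puterman 1994, Chapters 8–9).

Let $\pi$ be a deterministic stationary policy, and let $C$ be one of its recurrent classes, with stationary distribution $\mu$. Averaging the definition of $T$ with respect to $\mu$ gives, for every table $q$ and every $s\in C$,

$$r_*-r(\pi,s)=\sum_{s'\in C}\mu(s')\Big[\max_a q(s',a)-(Tq)(s',\pi(s'))\Big].\tag{1}$$

The policy is optimal if and only if this quantity is zero for each of its recurrent classes.

Both learning algorithms change only the entry of the current state–action pair:

$$Q_{t+1}(S_t,A_t)\doteq Q_t(S_t,A_t)+\alpha_{\nu(t,S_t,A_t)}\Big(R_{t+1}-f(Q_t)+\max_aQ_t(S_{t+1},a)-Q_t(S_t,A_t)\Big).\tag{2}$$

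Here $\nu(t,s,a)$ counts the visits to $(s,a)$ before time $t$. Differential Q-learning started from zero has $f(q)=\eta\sum_{s,a}q(s,a)$, with $\eta>0$. For RVI Q-learning, we take $f(q)$ to be the entry of the first state and first action. Fix either choice, and let $\mathcal Q_\infty\doteq\{q\in\mathcal Q:f(q)=r_*\}$.

**Assumption 1.** Each run starts from $Q_0=0$ and uses the step sizes $\alpha_n=c_0/(n+n_0)$, with $c_0,n_0>0$. It follows a stationary behavior policy that gives every action positive probability. All runs on an MDP use the same parameters, behavior policy and start state.

Our results hold for every such choice. We call an MDP *noisy* if each reward is $r(s,a)\pm1$, with a fair sign drawn independently of the past and of the next state. The following tool is proved in Appendix A.2.

**Proposition 1.** *In a communicating MDP, $Q_t$ converges almost surely to a random point $Q_\infty\in\mathcal Q_\infty$. If the MDP is noisy, then every neighborhood of every point of $\mathcal Q_\infty$ contains $Q_\infty$ with positive probability.*

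Now fix a number of actions $m\ge2$ and a number of runs $k\ge2$. A *profile* is an $m\times k$ matrix $X$, with rows $X(a)\in\mathbb R^k$. Tables $q_1,\dots,q_k$ give, at each state $s$, the profile

$$X_s(a)\doteq(q_1(s,a),\dots,q_k(s,a)).$$

A *rule* $\rho$ assigns a non-empty set of actions $\rho(X)$ to every profile. It *permits* a deterministic policy $\pi$ if $\pi(s)\in\rho(X_s)$ for all $s$. We identify a function $F:\mathbb R^k\to\mathbb R$ with the rule $\rho(X)=\arg\max_aF(X(a))$.

- A rule is *safe* if, in every weakly communicating MDP and for all $q_1,\dots,q_k\in\mathcal Q$, it permits only optimal policies.
- A rule is *consistent* if, in every communicating MDP, when applied to the time-$t$ tables of $k$ independent runs, it almost surely permits only optimal policies for all large $t$.

The second definition uses communicating MDPs because a single stream of experience cannot learn the values of transient states.

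## 3 Consistency Results

We begin with functions that never decrease when one of the estimates increases.

**Theorem 1.** *Let $F$ be continuous and nondecreasing in each coordinate. The following are equivalent.*

1. *$F$ is safe.*
2. *$F$ is consistent.*
3. *There are a non-empty set $I\subseteq\{1,\dots,k\}$, constants $b_i$, and a continuous strictly increasing function $\phi$ such that $F(x)=\phi\big(\max_{i\in I}(x_i+b_i)\big)$.*

This excludes the mean, the median, the minimum, and log-sum-exp at every positive temperature.

Without monotonicity there are more safe rules. An *extrapolation* is an affine function $x\mapsto b+\sum_iw_ix_i$ whose weights sum to one and which has exactly one positive weight.

**Theorem 2.** *Let $F$ be convex, with $F(x+c\mathbf 1)=F(x)+c$ for all $x$ and $c$. The following are equivalent.*

1. *$F$ is safe.*
2. *$F$ is consistent.*
3. *$F$ is the pointwise supremum of a family of extrapolations.*

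The next result needs neither monotonicity nor convexity. It excludes symmetric pessimistic rules.

**Proposition 2.** *Let $F$ be continuous, symmetric and consistent, with $F(0)=0$ and $F(x+c\mathbf 1)=F(x)+c$. Then $F(x)\ge\max_ix_i$ for all $x$.*

**Remark:** Consider the mean plus $\beta$ times the population standard deviation. This rule is consistent if and only if $k=2$ and $\beta\ge1$. In that case it is a maximum of two extrapolations. For $\beta<1$, it is below the maximum at $e_1$. For $\beta\ge1$ and $k\ge3$, it has two positive partial derivatives at $e_1+e_2$, which a supremum of extrapolations cannot have.

A *voting rule* depends only on the order of the entries within each column of the profile. Plurality voting and rank voting are examples. The next theorem resembles that of Arrow (1951), but it assumes neither unanimity nor independence of irrelevant alternatives, and it holds already for two actions.

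**Theorem 3.** *If a voting rule is safe or consistent, then there is a run $i$ such that, on every profile without ties within columns, the rule permits only the best action of run $i$.*

Adding more runs does not repair averaging.

**Theorem 4.** *There are $\lambda,\delta>0$ with the following property. Perform $k$ independent runs in the noisy version of $\mathcal M_\lambda$. With probability at least $1-2e^{-k\delta^2/8}$, every greedy policy of the averaged table has reward rate $r_*-\lambda$ from state 2, for all large $t$.*

When all transition probabilities are positive, the solution is unique up to a constant and the runs eventually agree. The failures can nevertheless last arbitrarily long.

**Proposition 3.** *Let $\rho$ be a rule excluded by Theorem 1, 2 or 3. There are $\delta>0$ and $t_0$ such that, for all $\epsilon>0$ and $t_1\ge t_0$, some MDP with positive transition probabilities has the following property. With probability at least $\delta$, at every time in $[t_0,t_1]$, all greedy policies of the individual runs have reward rate at least $r_*-\epsilon$, while $\rho$ permits a policy with reward rate at most $r_*-\delta$.*

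## 4 Characterization of the Safe Rules

In this section, we characterize the safe rules without any regularity assumption. The classifications in Section 3 are derived from this characterization.

For a profile $X$, let $\hat X\in\mathbb R^k$ be the vector of column maxima. A *decision* of $\rho$ is a pair $(X,a)$ with $a\in\rho(X)$. It is *contested* if $X(a)\ne\hat X$, that is, if $a$ is not greedy for some run. It is *robust* if $a\in\rho(X')$ for all $X'$ near $X$. We write $x\equiv y$ if $x-y$ is a multiple of $\mathbf 1$.

A *trap* is a finite non-empty family of contested decisions $(X_j,a_j)_{j\in J}$ such that

$$X_j(a_j)\in\operatorname{conv}\{\hat X_l:l\in J\}+\mathbb R\mathbf 1\qquad\text{for all }j\in J.\tag{3}$$

A trap is robust if all its decisions are. This definition does not refer to any MDP.

**Theorem 5.**

*(a) A rule is safe if and only if it has no trap.*

*(b) A rule with a robust trap is not consistent.*

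*(c) A safe rule whose set of decisions is closed is consistent.*

We will need the following lemma, which turns a trap into an MDP.

**Lemma 1.** *For every trap, there are a noisy communicating MDP with $J\subset\mathcal S$ and tables $q_1,\dots,q_k\in\mathcal Q_\infty$ such that the profile at each $j\in J$ is $X_j$, and no policy with $\pi(j)=a_j$ for all $j\in J$ is optimal.*

*Proof.* The states are a first state $o$, the elements of $J$, and $k$ further states $z_1,\dots,z_k$. We choose the profiles first and the dynamics afterwards. For a large constant $B$, set

$$X_{z_i}(1)=Be_i,\qquad X_o(2)=-B\mathbf 1-\sum_{j\in J}\sum_aX_j(a),$$

and let all other rows at $o,z_1,\dots,z_k$ be zero. Then $\hat X_{z_i}=Be_i$ and, for large $B$, $\hat X_o=0$. Let $q_i(s,a)$ be the $i$th entry of $X_s(a)$. The entries of $q_i$ sum to zero and $q_i(o,1)=0$, so $f(q_i)=0$ for either choice of $f$.

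We now define transitions and expected rewards such that

$$X_s(a)=r(s,a)\mathbf 1+\sum_{s'}p(s'\mid s,a)\hat X_{s'}\qquad\text{for all }s,a.\tag{4}$$

For a pair $(j,a_j)$, condition (3) supplies a reward and a distribution on $J$ satisfying (4). Each pair $(z_i,1)$ is a self-loop with expected reward zero.

Consider any other pair, and let $x$ be its row. Let $\bar v$ be the average of $\hat X_s$ over $s\in J\cup\{o\}$. Put $y=x-\bar v/2$, and let $\bar y$ be the mean of the entries of $y$. With probability $1/2$, the next state is uniform on $J\cup\{o\}$. It is $z_i$ with probability

$$\frac1{2k}+\frac{y_i-\bar y}{B}.$$

These probabilities sum to $1/2$. They are positive for large $B$, because $y_i-\bar y$ does not depend on $B$. Let the expected reward be $\bar y-B/(2k)$. The $i$th entry of the right-hand side of (4) is then

$$\bar y-\frac B{2k}+\frac{\bar v_i}2+\frac B{2k}+y_i-\bar y=x_i.$$

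Because $m\ge2$, every state has an action of this last kind, and such an action can lead to any state. Thus the MDP is communicating. Add independent fair signs to the rewards to make it noisy. By (4), each $q_i$ solves the optimality equation with reward rate zero. Hence $r_*=0$ and $q_i\in\mathcal Q_\infty$.

If $\pi(j)=a_j$ for all $j\in J$, then $J$ is closed under $\pi$ and contains a recurrent class. Take a state of this class and a table $q_i$ for which the chosen action is not greedy. With $q=q_i$, all terms of (1) are nonnegative and one is positive. So $\pi$ is not optimal. ∎

*Proof of Theorem 5.*

**Part (a).** A rule with a trap is unsafe by Lemma 1.

Conversely, suppose that, for some $q_1,\dots,q_k\in\mathcal Q$, the rule permits a policy $\pi$ with a recurrent class $C$ whose reward rate is below $r_*$. Let $J$ be the set of states $s\in C$ at which $(X_s,\pi(s))$ is contested. By (1), $J$ is non-empty. The optimality equation gives

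$$X_s(\pi(s))\equiv\sum_{s'}p(s'\mid s,\pi(s))\hat X_{s'}.$$

For $s\in C\setminus J$, the left-hand side equals $\hat X_s$.

Start the chain at $j\in J$, and let $\sigma\doteq\min\{t\ge1:S_t\in J\}$, which is almost surely finite. In the quotient space $\mathbb R^k/\mathbb R\mathbf 1$, the sequence $(\hat X_{S_{t\wedge\sigma}})_{t\ge1}$ is a bounded martingale. Therefore

$$X_j(\pi(j))\equiv\mathbb E[\hat X_{S_1}]\equiv\mathbb E[\hat X_{S_\sigma}].$$

The last vector is a convex combination of the $\hat X_l$ with $l\in J$. So the decisions on $J$ form a trap.

**Part (b).** Apply Lemma 1 to the robust trap. By Proposition 1 and independence, with positive probability the limit of run $i$ is in a prescribed neighborhood of $q_i$ for every $i$. If the neighborhoods are small enough, then for all large $t$ the rule permits $a_j$ at every $j\in J$. It therefore permits a policy that is not optimal.

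**Part (c).** By Proposition 1, the runs converge to points of $\mathcal Q$. A policy permitted at infinitely many times is, by closedness, permitted by the limits, and so it is optimal. There are only finitely many deterministic policies, which proves the claim. ∎

**Remark:** By passing to subsequences, part (c) needs only that each run approaches a compact subset of $\mathcal Q$. Thus the positive results also hold for the general step sizes and update schedules of Wan et al. (2024).

Two more lemmas are needed. We say that run $i$ *leads* at $v\in\mathbb R^k$ if

$$F(v+c\mathbf 1-g)\ge F(v+c\mathbf 1)\quad\text{for all }c\in\mathbb R\text{ and all }g\ge0\text{ with }g_i=0.\tag{5}$$

In words, lowering the estimates of the other runs cannot lower the combined estimate.

**Lemma 2.** *If $F$ is continuous and has no robust trap, then at every $v$ some run leads.*

*Proof.* Suppose that no run leads at $v$. For each $i$, choose $c_i$ and $g^i$ violating (5). For $\epsilon>0$, put

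$$v^i\doteq v+c_i\mathbf 1-\epsilon(e_1+\dots+e_{i-1}).$$

Let $X_i$ have first row $v^i-\epsilon e_i$, and let all its other rows be $v^i-g^i$. Since $g^i\ge0$ and its $i$th entry is zero, $\hat X_i=v^i$.

For small $\epsilon$, continuity gives $F(v^i-\epsilon e_i)>F(v^i-g^i)$. Hence $(X_i,1)$ is a robust contested decision. Moreover, $X_i(1)\equiv\hat X_{i+1}$ for $i<k$, and $X_k(1)\equiv\hat X_1$. These decisions form a robust trap, a contradiction. ∎

**Lemma 3.** *A finite-valued supremum of extrapolations is safe.*

*Proof.* Let $q_1,\dots,q_k\in\mathcal Q$, and let $\tilde q=b\mathbf 1+\sum_jw_jq_j$ come from an extrapolation with positive weight $w_i$. Then

$$q_i=\frac1{w_i}(\tilde q-b\mathbf 1)+\sum_{j\ne i}\frac{-w_j}{w_i}q_j$$

is a convex combination. By convexity of $T$,

$$q_i=Tq_i\le\frac1{w_i}(T\tilde q-b\mathbf 1)+\sum_{j\ne i}\frac{-w_j}{w_i}q_j.$$

Comparing the two displays gives $T\tilde q\ge\tilde q$. By monotonicity, the entrywise supremum $q$ of such tables also satisfies $Tq\ge q$. If $\pi$ is greedy for $q$, then every term of (1) is nonpositive. Hence $\pi$ is optimal. ∎

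## 5 Proofs of Theorems 1–3

In both Theorem 1 and Theorem 2, statement 3 implies statement 1 by Lemma 3, since $\phi$ does not change the greedy actions. Statement 1 implies statement 2 by Theorem 5(c), since $F$ is continuous. It remains to derive statement 3 from statement 2. By Theorem 5(b), it is enough to derive it from the absence of robust traps.

**Theorem 1.** First, $c\mapsto F(x+c\mathbf 1)$ is strictly increasing for every $x$. Otherwise, monotonicity makes $F$ constant on some box $\{y:x\le y\le x+3\epsilon\mathbf 1\}$. Take the profile with first row $x+\epsilon\mathbf 1$ and all other rows $x+2\epsilon\mathbf 1$. Choosing its first row is a robust contested decision that forms a trap by itself.

Let $L_i$ be the set of points at which run $i$ leads. These sets are closed, and by Lemma 2 they cover $\mathbb R^k$. Let $I\doteq\{i:L_i\ne\emptyset\}$ and

$$\phi_i(t)\doteq\inf\{F(x):x_i=t\}.$$

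Suppose that $v\in L_i$ and $x_i=v_i+c$. Writing $\wedge$ for the entrywise minimum, monotonicity and (5) give

$$F(x)\ge F\big(x\wedge(v+c\mathbf 1)\big)\ge F(v+c\mathbf 1).$$

Therefore

$$\phi_i(v_i+c)=F(v+c\mathbf 1)\qquad\text{for all }v\in L_i,\ c\in\mathbb R.\tag{6}$$

So each $\phi_i$ with $i\in I$ is finite, continuous and strictly increasing. Also $F(x)=\max_{i\in I}\phi_i(x_i)$, because each term is at most $F(x)$ and a leader at $x$ attains it.

If $v\in L_i\cap L_j$, then (6) gives $\phi_i(v_i+c)=\phi_j(v_j+c)$ for all $c$. Thus $\phi_i$ and $\phi_j$ differ by a shift of the argument. The graph on $I$ that joins $i$ and $j$ when $L_i\cap L_j\neq\emptyset$ is connected, since otherwise $\mathbb R^k$ would split into two disjoint non-empty closed sets. Hence $\phi_i(t)=\phi(t+b_i)$ for a single function $\phi$. ∎

**Theorem 2.** Let $F$ be differentiable at $v$, and let run $i$ lead there. Taking $g=te_j$ in (5) gives $\partial_jF(v)\le0$ for $j\ne i$. The partial derivatives sum to one, because $F(v+c\mathbf 1)=F(v)+c$. So the affine function tangent to $F$ at $v$ is an extrapolation.

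A finite convex function lies above its tangents, is differentiable on a dense set, and has locally bounded gradients. It is therefore the supremum of these tangents. ∎

**Proposition 2.** By Theorem 5(b) and Lemma 2, some run leads at $0$. By symmetry, every run does. Given $x$, choose $i$ with $x_i=\max_jx_j$, and apply (5) with $v=0$, $c=x_i$ and $g=x_i\mathbf 1-x$. This gives $F(x)\ge x_i$. ∎

**Theorem 3.** Suppose that no run has the stated property. Then for each $i$ there is a decision $(X_i,a_i)$, without ties within columns, in which $a_i$ is not best for run $i$. These decisions are robust. They remain so when columns are shifted or multiplied by positive constants.

Rescale the columns so that $g^i\doteq\hat X_i-X_i(a_i)$ has $i$th entry $1$ and all other entries in $[0,\epsilon]$. For small $\epsilon$, the matrix with columns $g^1,\dots,g^k$ is close to the identity. Hence $\sum_i\lambda_ig^i=\mathbf 1$ for some positive numbers $\lambda_i$.

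Multiply $X_i$ by $\lambda_i$, and shift its columns so that $\hat X_i=-\sum_{l<i}\lambda_lg^l$. Then $X_i(a_i)=\hat X_{i+1}$ for $i<k$, and $X_k(a_k)=-\mathbf 1\equiv\hat X_1$. This is a robust trap. By Theorem 5, the rule is neither safe nor consistent. ∎

Theorem 4 and Proposition 3 are proved in Appendices A.3 and A.4.

## 6 Conclusions

We characterized the state-by-state rules that turn solutions of the average-reward optimality equation into optimal deterministic policies. Maxima and extrapolations do so. Means, medians, minima and non-dictatorial votes do not, even when applied to identically configured runs that each learn an optimal policy.

The characterization of safety does not depend on the learning algorithm. The failures of actual runs are proved under Assumption 1, and we quantify their probability only in Theorem 4. Randomized policies, and methods that inspect the tables at other states, are outside the characterization.

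## A Proofs

### A.1 A Pathwise Estimate

We use the perturbed-state method (Kushner & Yin 2003). The plan of first reaching a neighborhood and then staying in it is standard in stochastic approximation (Benaïm 1999).

Let $u\doteq f(\mathbf 1)>0$, let $\operatorname{sp}(x)\doteq\max x-\min x$, and define

$$h(x)\doteq Tx-x+(r_*-f(x))\mathbf 1,\qquad\|x\|\doteq\max\{\operatorname{sp}(x),|f(x)|\}.$$

This is a norm, and the zeros of $h$ are exactly the points of $\mathcal Q_\infty$.

**Lemma 4.** *If $0\le\kappa\le1$ and $0\le\alpha\le1/(2+u)$, then*

$$\big\|(1-\alpha\kappa)(x-y)+\alpha(h(x)-h(y))\big\|\le(1-\alpha\kappa)\|x-y\|.$$

*Proof.* Put $\Delta=x-y$ and $\Gamma=Tx-Ty$. Every entry of $\Gamma$ lies between $\min\Delta$ and $\max\Delta$. The vector on the left is

$$(1-\alpha-\alpha\kappa)\Delta+\alpha\Gamma-\alpha f(\Delta)\mathbf 1.$$

Its span is at most $(1-\alpha\kappa)\operatorname{sp}(\Delta)$. Its image under $f$ is $(1-\alpha u-\alpha\kappa)f(\Delta)+\alpha f(\Gamma-\Delta)$. Since $f$ is linear with nonnegative coefficients, $|f(\Gamma-\Delta)|\le u\operatorname{sp}(\Delta)$. The claim follows. ∎

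Fix a communicating MDP, a point $q\in\mathcal Q_\infty$ and $\theta\in[0,1]$. Define the bounded Lipschitz map

$$\psi(x)\doteq\theta\,\frac{q-x}{1+\|q-x\|}.$$

Let $\mathcal F_t$ be the history up to and including $(S_t,A_t)$. A *steered run* follows (2), with the original transition probabilities and set of rewards, but with

$$\mathbb E[R_{t+1}\mid\mathcal F_t]=r(S_t,A_t)+\psi(Q_t)(S_t,A_t).$$

An ordinary run is the case $\theta=0$.

For each possible transition $\omega=(s,a,s')$, write $p_\omega=p(s'\mid s,a)$, and define

$$\begin{aligned}
G_\omega(x)&\doteq\big[r(s,a)+\psi(x)(s,a)-f(x)+\max_{a'}x(s',a')-x(s,a)\big]e_{sa},\\
\gamma_t(\omega)&\doteq\alpha_{\nu(t,s,a)}\,\mathbf I\{(S_t,A_t,S_{t+1})=\omega\},\\
\xi_t&\doteq\alpha_{\nu(t,S_t,A_t)}\big(R_{t+1}-\mathbb E[R_{t+1}\mid\mathcal F_t]\big)e_{S_tA_t}.
\end{aligned}$$

Then

$$Q_{t+1}=Q_t+\sum_\omega\gamma_t(\omega)G_\omega(Q_t)+\xi_t,\qquad\sum_\omega p_\omega G_\omega=h+\psi.\tag{7}$$

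Let $d>0$ be the stationary distribution of the state–action chain. Define the tails

$$\tau_t(\omega)\doteq\sum_{n\ge t}\big(\gamma_n(\omega)-\alpha_np_\omega\big),\qquad\zeta_t\doteq\sum_{n\ge t}\xi_n.$$

Let $E_N$ be the event that these series converge and that, for all $t\ge N$ and all $\omega,s,a$,

$$|\tau_t(\omega)|\le t^{-1/4},\qquad\|\zeta_t\|\le t^{-1/4},\qquad\alpha_{\nu(t,s,a)}\le2\alpha_t/d(s,a).$$

**Lemma 5.**

*(a) The events $E_N$ increase to an event of probability one.*

*(b) There are constants $K$ and $N_0$ such that, if $N\ge N_0$, $E_N$ occurs, and (7) holds from time $N$ on, then*

$$1+\|Q_t-q\|\le(1+KN^{-1/4})(1+\|Q_N-q\|)\qquad\text{for all }t\ge N.\tag{8}$$

*The constants depend on the rewards and on $q$ only through bounds on their sizes.*

*(c) Almost surely, $Q_t$ converges to $q$ if $\theta>0$, and to some point of $\mathcal Q_\infty$ if $\theta=0$.*

*Proof.* (a) The transitions form a finite irreducible Markov chain. By the law of the iterated logarithm, almost surely $\omega$ occurs $t\,d(s,a)p_\omega+O(t^{2/3})$ times before time $t$. Thus $\alpha_{\nu(t,s,a)}=\alpha_t/d(s,a)+O(t^{-4/3})$, and

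$$\gamma_t(\omega)-\alpha_tp_\omega=\frac{\alpha_t}{d(s,a)}\Big(\mathbf I\{(S_t,A_t,S_{t+1})=\omega\}-d(s,a)p_\omega\Big)+O(t^{-4/3}).$$

Summation by parts gives $\tau_t(\omega)=O(t^{-1/3})$.

The martingale with increments $t^{1/3}\xi_t$ has conditional variances $O(t^{-4/3})$ almost surely, so it converges. Summation by parts then gives $\zeta_t=O(t^{-1/3})$.

(b) Define

$$y_t\doteq Q_t+\sum_\omega\tau_t(\omega)G_\omega(Q_t)+\zeta_t.$$

Below, $K$ is a deterministic constant that may change between lines. The maps $G_\omega$ are Lipschitz and the rewards are bounded. So on $E_N$, for $t\ge N$,

$$\|y_t-Q_t\|\le Kt^{-1/4}(1+\|Q_t-q\|),\qquad\|Q_{t+1}-Q_t\|\le Kt^{-1}(1+\|Q_t-q\|).\tag{9}$$

By (7) and the definition of the tails,

$$y_{t+1}=y_t+\alpha_t(h+\psi)(Q_t)+\sum_\omega\tau_{t+1}(\omega)\big(G_\omega(Q_{t+1})-G_\omega(Q_t)\big).$$

For large $N_0$, (9) turns this into

$$y_{t+1}=y_t+\alpha_t(h+\psi)(y_t)+\epsilon_t,\qquad\|\epsilon_t\|\le Kt^{-5/4}(1+\|y_t-q\|).\tag{10}$$

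Apply Lemma 4 to $y_t$ and $q$, with $\kappa_t=\theta/(1+\|y_t-q\|)$. This gives

$$\|y_{t+1}-q\|\le(1-\alpha_t\kappa_t)\|y_t-q\|+\|\epsilon_t\|.\tag{11}$$

Hence $1+\|y_t-q\|\le(1+\|y_N-q\|)\prod_{n\ge N}(1+Kn^{-5/4})$. Using (9) at times $N$ and $t$ yields (8).

(c) By (a) and (b), almost surely $y_t$ is bounded, $y_t-Q_t\to0$, and $\epsilon_t=O(t^{-5/4})$. If $\theta>0$, then $\kappa_t$ is bounded away from zero. Since $\sum_t\alpha_t=\infty$, (11) gives $y_t\to q$.

If $\theta=0$, we use Theorem 2.1 of Bravo and Cominetti (2024). It concerns the iteration $y_{t+1}=(1-a_t)y_t+a_t(Uy_t+\delta_t)$, where $U$ is a nonexpansive map of a finite-dimensional normed space and has a fixed point. The iteration converges to a fixed point if $a_t\in(0,1)$, $\sum_ta_t(1-a_t)=\infty$, $\delta_t\to0$ and $\sum_ta_t\|\delta_t\|<\infty$.

For large $t$, (10) has this form with $Ux=x+h(x)/(2+u)$, $a_t=(2+u)\alpha_t$ and $\delta_t=\epsilon_t/a_t=O(t^{-1/4})$. The map $U$ is nonexpansive by Lemma 4, and its set of fixed points is $\mathcal Q_\infty$. ∎

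### A.2 Proof of Proposition 1

Convergence is Lemma 5(c). Now let the MDP be noisy, and fix $q\in\mathcal Q_\infty$ and $\epsilon>0$.

Choose $\theta>0$ so small that all entries of $\psi$ lie in $[-1,1]$. Draw the sign of each reward as $+1$ with probability $(1+\psi(Q_t)(S_t,A_t))/2$, independently of the next state. This gives a steered run, which converges almost surely to $q$.

Let $\mathbb P$ be the law of an ordinary run. Let $\mathbb P_N$ be the law of a run that is steered before time $N$ and uses fair signs afterwards. Then

$$\mathbb P_N(\|Q_N-q\|<\epsilon/2)\to1.$$

Take $E_N$ as defined for $\theta=0$. It depends only on the state–action sequence and on the signs used from time $N$ on. Their joint law is the same under $\mathbb P_N$ and $\mathbb P$, so $\mathbb P_N(E_N)=\mathbb P(E_N)\to1$. By (8), for large $N$,

$$\mathbb P_N\Big(\limsup_t\|Q_t-q\|<\epsilon\Big)>0.$$

Every history of length $N$ that is possible under $\mathbb P_N$ has positive probability under $\mathbb P$. Given such a history, the two laws agree. Thus the same event has positive probability under $\mathbb P$. ∎

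### A.3 Proof of Theorem 4

Let $D(q)\doteq q(2,\texttt{left})-q(2,\texttt{right})$, with positive and negative parts $D^+$ and $D^-$.

Suppose that $\lambda>0$ and $q\in\mathcal Q$, and put $v(s)=\max_aq(s,a)$. Then $D(q)=v(1)-v(3)$ and $v(3)\ge v(2)-1\ge v(1)-2$. By symmetry, $|D(q)|\le2$. Since $q(2,\texttt{stay})=v(2)-\lambda$, the maximum in state 2 is attained by `left` or `right`. Therefore

$$q(2,\texttt{stay})-q(2,\texttt{right})=D^+(q)-\lambda,\qquad q(2,\texttt{stay})-q(2,\texttt{left})=D^-(q)-\lambda.\tag{12}$$

We now bound the expectations of $D^\pm$ at the limit from below, uniformly for small $\lambda$. Couple the runs $Q^\lambda_t$, for $0\le\lambda<1$, by using the same states, actions and signs. Let $q^\lambda$ be the solution with state values $(2,1,0)$, shifted so that $f(q^\lambda)=0$. It is continuous in $\lambda$, and $D(q^\lambda)=2$. The events $E_N$ do not depend on $\lambda$, and the constants in (8) can be chosen independently of $\lambda$.

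Apply Proposition 1 and Lemma 5(a) to $\mathcal M_0$. They give $\delta>0$ and $N\ge N_0$, with $KN^{-1/4}\le1/2$, such that

$$\mathbb P\big(E_N\text{ and }\|Q^0_N-q^0\|<1/8\big)\ge\delta.$$

There are finitely many histories of length $N$, and on each of them $Q_N^\lambda$ is continuous in $\lambda$. So for all small $\lambda$, we have $\|Q^\lambda_N-q^\lambda\|\le1/4$ on this event. By (8), $\|Q^\lambda_\infty-q^\lambda\|\le7/8$ there. Since $|D(x)-D(y)|\le\|x-y\|$, it follows that $D(Q^\lambda_\infty)\ge1$ on this event.

Thus $\mathbb E[D^+(Q^\lambda_\infty)]\ge\delta$ for all small $\lambda$. The same argument with state values $(0,1,2)$ gives $\mathbb E[D^-(Q^\lambda_\infty)]\ge\delta$, after decreasing $\delta$ if necessary. Fix such a $\lambda$ in $(0,\delta/2)$.

By Hoeffding's inequality for variables in $[0,2]$, the averages of $D^+$ and $D^-$ over $k$ independent limits both exceed $\delta/2$ with probability at least $1-2e^{-k\delta^2/8}$. By (12), `stay` is then the unique greedy action of the averaged limit in state 2. The same holds for the averaged table at all large times. Staying there has reward rate $-\lambda=r_*-\lambda$. ∎

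### A.4 Proof of Proposition 3

Section 5 shows that the rule has a robust trap. Take the MDP given by Lemma 1. By Proposition 1 and the proof of Theorem 5(b), there are a time $t_0$ and an event of positive probability on which two things hold for all $t\ge t_0$: the greedy policies of the individual runs are optimal, and $\rho$ permits a policy that is not.

Modify the MDP so that, with probability $\beta>0$, the next state is drawn uniformly. Keep the rewards unchanged. As $\beta\to0$, the law of the runs up to time $t_1$ converges in total variation to the original law.

Let a deterministic policy $\pi$ have transition matrix $P_\pi$ and reward vector $r_\pi$ in the original MDP. Its reward rate in the modified MDP is

$$\frac1{|\mathcal S|}\sum_s\beta\sum_{n\ge0}(1-\beta)^n(P_\pi^nr_\pi)(s).$$

As $\beta\to0$, this tends to $|\mathcal S|^{-1}\sum_sr(\pi,s)$. The limit equals the original $r_*$ if $\pi$ was optimal and is smaller otherwise. There are finitely many deterministic policies, so the smallest positive gap is bounded away from zero.

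Choose $\delta$ below both this gap and the probability of the event above. For given $\epsilon$ and $t_1$, every sufficiently small $\beta$ has the stated property. ∎
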